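# THE PRICE OF DERANDOMIZING LONG-RUN PLAY AGAINST HEDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much randomness a strategist needs to maximize the lower limit of expected average payoff against Hedge with learning rate $t^{-\alpha}$. Randomization is useless at any single horizon, yet the known optimal strategy for this objective draws random bits forever. We show that, with nonnegative payoffs, randomization multiplies the value by at most the rank of the strategist's payoff matrix. With $m$ actions, the worst-case factor is $1$ for $m\le2$ and exactly $m$ for $m\ge3$, and no bounded number of random bits lowers it. Over nondegenerate games of encoding length $s$, a seed of $(1+o(1))\log_2\log s$ bits is necessary and sufficient for any fixed accuracy. Below this threshold, the attainable payoff can be close to $0$ while the value is close to $1$. Finally, we give one explicit game in which exact optimality requires infinitely many random bits.

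## 1 INTRODUCTION

A strategist who knows the opponent's learning rule has no obvious reason to randomize. Hedge's mixed action is a known function of the strategist's past actions, so each horizon has a deterministic optimal plan. Nevertheless, Sparse-Refresh Prefix Planning (SRPP), the long-run optimal strategy of Anonymous (2026), randomizes both its reference plans and the times at which it replaces them. Its guarantee holds in expectation, and its use of random bits never ends.

We ask what these bits buy, and how many are needed. A plan that manipulates the learner alternates between investment and return, so its running average may fall repeatedly. A mixture can place the low points of different plans at different horizons. The issue is how much this helps, and whether a few plans can be kept out of phase forever.

**Contributions.** We answer both questions. First, the gain from randomization is at most the rank of the payoff matrix, and this bound is sharp. Second, in nondegenerate games of size $s$, a uniform choice among $O(\log s)$ plans is nearly optimal, whereas $o(\log s/\log\log s)$ plans can lose almost the whole value. Third, in a fixed $15\times15$ game, the best mixture of $K$ plans loses $\Theta(1/K)$. In that game, SRPP's average payoff converges to the value in probability, but no strategy makes it converge to the value almost surely.

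## 2 Problem Formulation and Related Work

### 2.1 Repeated-Game Model

**Game and update.** We use the model of Anonymous (2026). The strategist's payoffs are $A\in[0,1]^{m\times n}$ and the learner's are $B\in\mathbb R^{m\times n}$. Let $N(t)$ count the strategist's first $t$ actions. Given a positive prior $q$ and $0<\alpha<1$, the learner draws $b_t$ from $p_t=p(t,N(t-1))$, where

$$p(t,N)=\operatorname{softmax}\big(\log q+t^{-\alpha}B^\top N\big).$$

The strategist chooses $a_t$ simultaneously, knowing the model and the past. We write $|N|$ for the $\ell_1$ norm and $\mathrm{BR}(N)=\arg\max_b(B^\top N)_b$.

**Nondegeneracy.** We call $B$ *nondegenerate* if $|\mathrm{BR}(x)|\le|\operatorname{supp}x|$ for every $x\in\Delta_m$. This is the learner's half of the usual condition for bimatrix games (von Stengel, 2002), and it holds for almost every $B$.

### 2.2 Long-Run Objectives

A *plan* is an infinite action sequence $w$. Its rewards are $r_t=A_{a_t,\cdot}\,p_t$, with prefix sums $S_T(w)$. If a behavioral strategy induces the law $\mu$ on plans, its expected average payoff is $F_T=\mathbb E_\mu S_T/T$. Define

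$$J(\mu)=\liminf_{T\to\infty}F_T,\qquad V=\sup_\mu J(\mu),\qquad V_K=\sup_{|\operatorname{supp}\mu|\le K}J(\mu).$$

We call $\log_2K$ the *seed length*. It accounts for randomness from every source, including the learner's realized actions. By the strong law for bounded martingale differences, the realized average payoff differs from $S_T/T$ by $o(1)$ almost surely. Hence $V_1$ is also the value obtained by moving the lower limit inside the expectation.

Our benchmark is the *static value*

$$\sigma=\limsup_{t\to\infty}\ \max_{c\in\mathbb N_0^m,\ |c|=t-1}\ \frac{c^\top A\,p(t,c)}{t},$$

the best limiting payoff from playing one's own empirical distribution. It is at most the Stackelberg value $\max\{x^\top A_{\cdot b}:x\in\Delta_m,\ b\in\mathrm{BR}(x)\}$.

### 2.3 Related Work

**Strategizing against learners.** Anonymous (2026) proves that a computable randomized strategy attains $V$, without comparing $V$ with $V_K$ or $\sigma$. Deng et al. (2019) introduce a control problem for mean-based learners and consider paths from a state to a multiple of itself. Our loops adapt this idea to logarithmic time. Su & Vlatakis-Gkaragkounis (2026) compare pure and mixed actions at a known horizon.

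**Unknown horizons.** The closest quantitative result is due to Guruganesh et al. (2024). In repeated contracting, they show that dynamic contracts can be unboundedly better than static ones at a known horizon, and that the advantage vanishes as horizon uncertainty grows. We obtain the latter conclusion for every game with two strategist actions, by a one-dimensional potential argument in the same spirit. With three or more actions it fails, and we determine the exact factor.

**Pure strategies in dynamic programming.** Venel & Ziliotto (2015) prove that pure strategies are pathwise nearly optimal in compact $1$-Lipschitz gambling houses and finite partially observable decision processes. Venel (2015) gives a commutative decision process in which exact optimality needs randomization, and staggers the losses of different plans as we do in Section 5. Pure strategies are nearly optimal in both settings. Against Hedge, they need not be.

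**Tools.** We use the Koszul–Vinberg characteristic function of a cone, familiar as an interior-point barrier (Güler, 1996). We also borrow random shifts of geometric schedules (Kao et al., 1996), sparsification by sampling (Althöfer, 1994), the Gumbel representation of softmax (McFadden, 1974), greedy rounding (cf. Tijdeman, 1980), and expanding best-response cycles (Shapley, 1964).

## 3 Proposed Method

We replace a nearly optimal strategy by a small mixture in three steps.

### 3.1 Step 1: Close One Stretch of Play into a Loop

A *path* is a coordinatewise nondecreasing map $N:[0,\infty)\to\mathbb R_+^m$ with $|N(t)|=t$. A *loop* of period $\Lambda>0$ is a path with $N(e^\Lambda t)=e^\Lambda N(t)$. Any continuous nondecreasing curve from a nonzero point to a larger multiple of that point generates a loop.

Put $\underline A_a(N)=\min_{b\in\mathrm{BR}(N)}A_{ab}$. The reward at log-time $\tau$ is $R(\tau)=\dot N(e^\tau)^\top\underline A(N(e^\tau))$, and the loop's *yield* is

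$$v=\frac1\Lambda\int_0^\Lambda R(\tau)\,d\tau=\frac1\Lambda\int_{\text{one period}}\frac{\underline A(N)^\top dN}{|N|}.\tag{1}$$

For nondegenerate $B$, Lemma 8 turns a stretch of good play into a short loop with yield close to $V$.

### 3.2 Step 2: Spread the Reward over the Loop

A loop may earn its reward in rare bursts, which a small sample of phases would miss. We slow it down during these bursts by passing to the curve

$$\tau\longmapsto \exp\Big(\frac\varepsilon v\int_0^\tau R\Big)\,N(e^\tau).\tag{2}$$

Rescaling preserves best responses, and the period grows only by the factor $1+\varepsilon$.

### 3.3 Step 3: Draw One of a Few Shifts

For the slowed loop $N$, fix shifts $\tau_1,\dots,\tau_K$ and round each path $e^{-\tau_i}N(e^{\tau_i}t)$ to a plan. The strategist draws $i$ uniformly before round one and follows that plan forever. By periodicity, shifts that work on a finite grid of log-times work at every sufficiently large horizon (Lemma 9).

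## 4 Theoretical Guarantees

The results below hold for every $\alpha\in(0,1)$ and every positive prior. Appendix A contains the proofs.

### 4.1 Randomization Gains at Most the Rank

**Theorem 1 (Rank bound).** *Every game satisfies*

$$\sigma\le V_1\le V\le\operatorname{rank}(A)\,\sigma.$$

*If $m\le2$, then $V=V_1=\sigma$.*

**Why the learner's size does not matter.** The current payoff vector $Ap_t$ has value at most about $\sigma$ against the empirical distribution. An action that earns much more must therefore increase $N^\top Ap_t$ by a large relative amount. One potential function pays for these increases for all possible $p_t$ at once, and it changes by only $\operatorname{rank}(A)\log(T+1)$ over $T$ rounds. In particular, $V$ is at most $\operatorname{rank}(A)$ times the Stackelberg value.

### 4.2 A Short Seed Is Nearly Optimal

**Theorem 2 (Few plans suffice).** *If $B$ is nondegenerate, then $V_K\to V$. If $B$ is also rational with encoding length $s$, then for $0<\varepsilon<1$ and every $K\ge C\varepsilon^{-3}\log(2s/\varepsilon)$, some uniform mixture of $K$ plans satisfies $J\ge(1-\varepsilon)V$. Here $C$ is an absolute constant.*

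**Why two logarithms appear.** The loop has period polynomial in $s$ and $1/\varepsilon$. The number of shifts is logarithmic in this period, and the seed length is logarithmic in the number of shifts.

### 4.3 A Shorter Seed Can Lose Almost Everything

**Theorem 3 (Lower bounds).** *Let $K\ge1$ and $0<\varepsilon<1$. There are rational games with nondegenerate $B$ of each of the following kinds.*

*(a) The strategist has $O(1/\varepsilon)$ actions, $A$ is binary, $V\ge1-\varepsilon$, and $V_K\le\varepsilon$.*

*(b) For any prescribed $m\ge3$ and $1\le\nu\le m$, the strategist has $m$ actions, $\operatorname{rank}(A)\le\nu$, and $V\ge(\nu-\varepsilon)V_K>0$.*

*For fixed $\varepsilon$ and $m$, their encoding length is $\exp(O(K\log(K+1)))$.*

**Why the plans cannot stay out of phase.** In these games, earning more than a baseline requires progress along a track with unpaid stretches of $K$ widely separated lengths. While one plan crosses a longest stretch, another must progress, and so meets a stretch of the next length. Repeating this argument leaves no plan earning above the baseline.

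**Corollary 4 (Exact factor and seed length).** *For every $K$, the supremum of $V/V_K$ over games with $m$ strategist actions and $V>0$ equals $1$ if $m\le2$ and $m$ if $m\ge3$.*

*Fix $0<\varepsilon<1$. Let $K(s)$ be the least $K$ such that $V_K\ge V-\varepsilon$ whenever $B$ is rational, nondegenerate, and of encoding length at most $s$. Then*

$$\Omega\Big(\frac{\log s}{\log\log s}\Big)\le K(s)\le O(\log s),\qquad\text{so}\qquad \log_2K(s)=(1+o(1))\log_2\log s.$$

The first assertion combines Theorems 1 and 3(b). The second combines Theorem 2 with Theorem 3(a), applied with an error below $(1-\varepsilon)/2$.

## 5 An Explicit Example

Approximation cannot always be improved to exact optimality. Let $A$ and $B$ be block diagonal, each with three copies of

$$A_0=\operatorname{diag}(1,1,1,0,0),\qquad B_0=\begin{pmatrix}2&3&0&2&3\\0&2&3&0&2\\3&0&2&3&0\\0&0&0&-1&16\\0&0&0&16&-1\end{pmatrix},$$

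respectively, and let $q$ be uniform.

**Theorem 5 (No finite seed is optimal).** *In this game, $V=1$ and*

$$1-\frac1K\le V_K\le1-\frac1{250K}\qquad(K\ge1).$$

*Every optimal strategy gives probability zero to each individual plan.*

Earning in one block forces two auxiliary counts to grow faster than time. The strategist must therefore change blocks infinitely often, and each change lowers the running average. For computable $\alpha$, SRPP has $F_T\to1$, so its realized average tends to $1$ in probability. Under every strategy, however, the lower limit of that average is almost surely at most $0.996$.

## 6 Discussion and Conclusion

Against Hedge, randomness serves to spread investment costs across horizons. It can multiply the long-run value by the number of actions, and by no more. In nondegenerate games, one draw of doubly logarithmic length captures nearly all of this gain.

**Limitations.** Theorem 2 gives no efficient algorithm for finding the plans. We do not determine whether $V_K\to V$ in every degenerate game. The seed length is sharp to first order, but the bounds on the number of plans differ by a factor $\log\log s$.

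## A PROOFS OF THE THEORETICAL RESULTS

Error terms in $t$ or $T$ refer to a fixed game as time tends to infinity. Vector inequalities are coordinatewise. We will use the summation-by-parts identity

$$\mathbb E_\mu\sum_{t\le T}\frac{r_t}t=F_T+\sum_{t<T}\frac{F_t}{t+1}\ge(J(\mu)-o(1))\log T.\tag{3}$$

**Lemma 6 (Rounding).** *For every path $N$, some plan $w$ satisfies*

$$S_T(w)=\int_1^T\dot N(t)^\top A\,p(t,N(t))\,dt+O(T^{1-\alpha}).$$

*Proof.* Let $N_w$ denote the plan's counts. At round $t$, choose $a$ maximizing $N_a(t)-N_{w,a}(t-1)$. These differences sum to one, so the largest is positive. By induction, $N_{w,a}(t)<N_a(t)+1$ for all $a$, and therefore $|N_w(t)-N(t)|\le2m$.

Replacing $p_t$ by $p(t,N(t))$ thus changes a reward by $O(t^{-\alpha})$. The latter vector also varies by $O(t^{-\alpha})$ over one round. Summation by parts against the bounded sequence $N_w(t)-N(t)$ gives the claim. □

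### A.1 Proof of Theorem 1: Rank Bound

#### A.1.1 Single plans approach the static value

Choose $(t_i,c_i)$ attaining the upper limit defining $\sigma$, with $c_i/t_i\to x$ and $p^i=p(t_i,c_i)\to p^*$. Since $t_i^{1-\alpha}\to\infty$, the distribution $p^*$ is supported on $\mathrm{BR}(x)$. Also $\sigma=x^\top Ap^*$, which proves the comparison with the Stackelberg value.

Fix $i$ and put $\xi=c_i/t_i^\alpha$. For large $t$,

$$N(t)=(t-|\xi|t^\alpha)x+t^\alpha\xi$$

is nonnegative and nondecreasing. Extend it linearly to the origin. Along this path, $\dot N\to x$, and the response tends to $p^i$ conditioned on $\mathrm{BR}(x)$. Lemma 6 gives $V_1\ge x^\top A\,p^i(\cdot\mid\mathrm{BR}(x))$. Letting $i\to\infty$ proves $V_1\ge\sigma$.

#### A.1.2 A potential on the payoff cone

Assume $\nu=\operatorname{rank}(A)\ge1$, since the case $A=0$ is trivial. Let $\mathcal C\subseteq\mathbb R_+^m$ be the cone generated by the columns of $A$. For $N>0$, define

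$$\Psi(N)=\int_{\mathcal C}e^{-y^\top N}\,dy,$$

using $\nu$-dimensional volume. This function is positive, finite, nonincreasing, and homogeneous of degree $-\nu$.

Fix $f\in\mathcal C\setminus\{0\}$. A line parallel to $f$ that meets $\mathcal C$ meets it in a half-line $y_0+\mathbb R_+f$, with $y_0\ge0$. Integrating first along these half-lines gives

$$(f^\top N)\,\Psi(N)=\|f\|_2\int e^{-y_0^\top N}.$$

The last integral runs over the orthogonal projection of $\mathcal C$ along $f$, which is a single point if $\nu=1$. The right side is nonincreasing in $N$. Consequently,

$$\log\Big(1+\frac{f_a}{f^\top N}\Big)\le\log\Psi(N)-\log\Psi(N+e_a).\tag{4}$$

Apply (4) with $f=Ap_t$, $a=a_t$, and $N=N(t-1)+\mathbf 1$. The right sides telescope to at most $\nu\log(T+1)$, because $N(T)+\mathbf 1\le(T+1)\mathbf 1$. For any $v>\sigma$, we have $f^\top N\le vt$ for all large $t$, uniformly over plans. Hence

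$$\sum_{t\le T}\frac{r_t}{t}\le\nu v\log T+O(1)$$

uniformly over plans. Equation (3) gives $V\le\nu v$, and we let $v\downarrow\sigma$.

#### A.1.3 Two strategist actions

The case $m=1$ follows from the rank bound. For $m=2$, put $x_t=N_1(t)/t$ and $\beta_t=(t-1)t^{-\alpha}$, and define

$$\varphi(\beta,x)=(A_{1,\cdot}-A_{2,\cdot})\operatorname{softmax}\big(\log q+\beta B^\top(x,1-x)^\top\big),\qquad\Phi(\beta,x)=\int_0^x\varphi(\beta,y)\,dy.$$

We have $\mathbf 1\{a_t=1\}-x_{t-1}=t(x_t-x_{t-1})$, and $\varphi(\beta_t,\cdot)$ is $O(t^{1-\alpha})$-Lipschitz. Therefore

$$\frac{r_t}t\le\frac{\sigma+o(1)}t+\Phi(\beta_t,x_t)-\Phi(\beta_t,x_{t-1})+O(t^{-1-\alpha}).\tag{5}$$

Let $\delta_b(x)\ge0$ be the payoff gap between a best response to $(x,1-x)$ and column $b$. Differentiation gives

$$|\beta\,\partial_\beta\varphi(\beta,x)|\le\frac2{\min_bq_b}\sum_b\beta\delta_b(x)e^{-\beta\delta_b(x)}.$$

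This expression is uniformly bounded and tends to zero for each $x$ as $\beta\to\infty$. Since $\log(\beta_{t+1}/\beta_t)=O(1/t)$, bounded convergence gives $\|\Phi(\beta_{t+1},\cdot)-\Phi(\beta_t,\cdot)\|_\infty=o(1/t)$. Summing (5) and using $|\Phi|\le1$ yields $\sum_{t\le T}r_t/t\le(\sigma+o(1))\log T$ uniformly over plans. Now apply (3). □

### A.2 Proof of Theorem 2: Few Plans Suffice

#### A.2.1 Steering with frequently played actions

Let $\mathrm{BR}_\gamma(x)$ contain the columns whose payoff against $x$ is within $\gamma$ of the best.

**Lemma 7 (Local steering).** *For nondegenerate $B$, there is $\gamma\in(0,1/2]$ with $m\le1/\gamma$, $\max|B_{ab}|\le1/\gamma$, and the following property. For all $x\in\Delta_m$ and $g\in\mathbb R^n$, some $\zeta\ge0$ supported on $\{a:x_a\ge\gamma\}$ satisfies $|\zeta|\le\|g\|_\infty/\gamma$ and makes $B^\top\zeta-g$ constant on $\mathrm{BR}_\gamma(x)$. For rational $B$, one can take $\log(1/\gamma)$ polynomial in $s$.*

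*Proof.* Consider the $m$-dimensional polyhedron $\{(x,y):x\in\Delta_m,\ B^\top x\le y\mathbf 1\}$. Let $\gamma_0$ be the least positive slack of any inequality at any vertex.

The point $(x,\max_b(B^\top x)_b)$ is a convex combination of at most $m+1$ vertices. One of them, $(x^*,y^*)$, has weight at least $1/(m+1)$. For $\gamma<\gamma_0/(m+1)$, it follows that

$$\operatorname{supp}x^*\subseteq\{a:x_a\ge\gamma\},\qquad \mathrm{BR}_\gamma(x)\subseteq\mathrm{BR}(x^*).$$

Nondegeneracy allows at most $m$ tight inequalities at this vertex. Hence exactly $m$ are tight, and together with the simplex equation they form a nonsingular system. We can therefore solve

$$\operatorname{supp}\zeta'\subseteq\operatorname{supp}x^*,\qquad\mathbf 1^\top\zeta'=0,\qquad(B^\top\zeta')_b-y=g_b\quad(b\in\mathrm{BR}(x^*)).$$

Take $\zeta=\zeta'+\|\zeta'\|_\infty x^*/\gamma_0\ge0$. There are finitely many vertices, so decreasing $\gamma$ gives the norm bounds. Cramer's rule gives the bound for rational $B$. □

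#### A.2.2 Closing a stretch of play

**Lemma 8 (Short loops).** *Let $B$ be nondegenerate, $0<v<V$, and $0<\varepsilon\le1/4$. Some loop has yield at least $(1-3\varepsilon)v$ and period $O(\varepsilon^{-1}\log(1/(\varepsilon\gamma)))$.*

*Proof.* Set

$$\eta=\gamma^2/8,\qquad\delta'=\varepsilon\gamma^3/16,\qquad\delta=\gamma^3\delta'/3.$$

Let $\Lambda_0$ be the least multiple of $\eta$ exceeding $\varepsilon^{-1}\log(4/\delta)$.

*Fix a plan and the learner's noise.* Choose $\mu$ and $v'$ with $v<v'<J(\mu)$, and interpolate counts linearly. The integral of $\dot N^\top Ap(t,N(t))/t$ over round $t$ is $r_t/t+O(t^{-1-\alpha})$. By (3), its expected integral over $[T,e^{\Lambda_0}T]$ is at least $v'\Lambda_0$ for arbitrarily large $T$.

If the variables $g_b-\log q_b$ are independent standard Gumbel variables, then $p(t,N(t))$ is the law of

$$b(t)=\arg\max_b\,(B^\top N(t)+t^\alpha g)_b.$$

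Choose $R_0$ with $\Pr(\|g\|_\infty>R_0)<v'-v$, and then such a $T$ with $R_0T^\alpha\le\delta T$. Rewards are at most one. Thus some plan and some $g$, with distinct coordinates and $\|g\|_\infty\le R_0$, satisfy

$$\int_T^{e^{\Lambda_0}T}\dot N(t)^\top A_{\cdot,b(t)}\,\frac{dt}t\ge v\Lambda_0.\tag{6}$$

Within a round, each difference of perturbed scores is strictly convex or strictly concave. Hence $b(t)$ is unique at all but finitely many times in this interval.

*Absorb the noise into the counts.* Put $t_i=Te^{i\eta}$ and $x^i=N(t_i)/t_i$. Apply Lemma 7 at $x^i$ to $g$ and to $-B^\top\mathbf 1$, obtaining $\zeta^i$ and $\xi^i$. On $[t_i,t_{i+1}]$, define

$$\widetilde N^i(t)=N(t)+\delta t(\mathbf 1+\xi^i)+t^\alpha\zeta^i.$$

The added term is nondecreasing and has norm at most $3\gamma^{-3}\delta t=\delta't$. Both $B^\top\widetilde N^i(t)$ and $B^\top N(t)+t^\alpha g$ differ from $t_iB^\top x^i$, in each coordinate, by at most

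$$\gamma^{-1}(t-t_i+\delta't)<\gamma t_i/2.$$

Their maximizers therefore lie in $\mathrm{BR}_\gamma(x^i)$, where the two vectors differ by a constant. So $\mathrm{BR}(\widetilde N^i(t))=\{b(t)\}$ for almost every $t$. By (6), these pieces contribute at least $v\Lambda_0/(1+\varepsilon)$ to the line integral in (1).

*Join the pieces.* Put $\lambda=1+2\delta'/\gamma=1+\varepsilon\eta$. At $t=t_{i+1}$, we have $N_a(t)\ge\gamma t/2$ on the supports of $\xi^i$ and $\zeta^i$. Hence

$$\widetilde N^i(t)-\widetilde N^{i+1}(t)\le\delta t\xi^i+t^\alpha\zeta^i\le(\lambda-1)\widetilde N^{i+1}(t).$$

The rescaled pieces $\lambda^i\widetilde N^i$ can thus be joined by nondecreasing segments. Along the resulting curve, the logarithm of the norm increases by at most $(1+\varepsilon)\Lambda_0+\log2$.

Every coordinate of the starting point is at least $\delta/2$ times its norm. A final nondecreasing segment therefore reaches a multiple of that point while multiplying the norm by $2/\delta$. The period is at most $(1+2\varepsilon)\Lambda_0$. Rescaling preserves the line integral, and added segments contribute nonnegatively. The yield is at least $v/((1+\varepsilon)(1+2\varepsilon))\ge(1-3\varepsilon)v$. □

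#### A.2.3 Sampling the shifts

**Lemma 9 (From loops to mixtures).** *In any game, suppose a loop has period $\Lambda$ and yield $v>0$. For $0<\varepsilon\le1/4$ and $K>4\varepsilon^{-3}\log\lceil2\Lambda/\varepsilon\rceil$, some uniform mixture of $K$ plans has $J\ge(1-3\varepsilon)v$. In particular, $V\ge v$.*

*Proof.* The loop (2) has log-time $\tau'=\tau+(\varepsilon/v)\int_0^\tau R$ and period $(1+\varepsilon)\Lambda$. Its reward at $\tau'$ is at least

$$\widetilde R(\tau')=\frac{R(\tau)}{1+\varepsilon R(\tau)/v}\le\frac v\varepsilon.$$

Define $f(\tau)=\int_0^\infty e^{-y}\widetilde R(\tau-y)\,dy$. This periodic function takes values in $[0,v/\varepsilon]$, has mean $\bar f=v/(1+\varepsilon)$, and satisfies $f(\tau+y)\ge e^{-y}f(\tau)$ for $y\ge0$.

Consider the slowed loop shifted by $\tau_i$. At each fixed phase, Hedge concentrates on best responses as the number of completed periods grows. Bounded convergence and Lemma 6 give a plan with $S_T/T\ge f(\log T+\tau_i)-o(1)$.

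Draw the $\tau_i$ independently and uniformly over one period. For each $\tau$, the multiplicative Chernoff bound gives

$$\Pr\Big(\frac1K\sum_if(\tau+\tau_i)<(1-\varepsilon)\bar f\Big)\le e^{-\varepsilon^3K/4}.$$

Some choice avoids this event on a grid of $\lceil2\Lambda/\varepsilon\rceil$ equally spaced phases. The spacing is at most $\varepsilon$, so the average is everywhere at least $e^{-\varepsilon}(1-\varepsilon)\bar f\ge(1-3\varepsilon)v$. □

For Theorem 2, assume $V>0$ and apply Lemma 8 with $v=(1-\varepsilon)V$. Lemma 9 gives $J\ge(1-7\varepsilon)V$. For rational $B$, the period is polynomial in $s$ and $1/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/7$ proves both assertions. □

### A.3 Proof of Theorem 3: Lower Bounds

Both constructions use an integer $M=C_0K^2$, where $C_0$ is sufficiently large in terms of $m$ and $\varepsilon$. Set

$$\ell_j=M^{2j+1},\quad P_j=M^{2j+2},\quad L=M^{2K},\quad\theta=1+1/M,\quad D=4mLM.$$

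The *depth* of action $c$ at $x\in\Delta_m$ is $d_c=\log(1/x_c)$. Along a plan, take $x=N(t)/t$. Counts never decrease, so finite depths obey

$$d_c(t')-d_c(t)\le\log(t'/t)\qquad(t<t').\tag{7}$$

Distances between depth vectors are measured in the maximum norm.

#### A.3.1 A learner that reports depths

Index columns by $k\in\{0,\dots,D\}^m$ and put $B^0_{ak}=\sum_c\sum_{j=1}^{k_c}\theta^{-j}-k_a$. Column $k$ then earns $\sum_c\sum_{j=1}^{k_c}(\theta^{-j}-x_c)$ against $x$.

Call $k$ *accurate* at $x$ if, for every $c$, we have $x_c\le\theta^{1-k_c}$, and also $x_c\ge\theta^{-k_c-2}$ unless $k_c=D$. An inaccurate column can be improved by at least $\xi_0=\theta^{-D-1}/M$ by changing one coordinate by one.

Number the columns from one, and obtain $B$ by subtracting $\xi^i$ from every entry of column $i$, where $0<\xi\le\xi_0/2$. Every best response is then accurate. Hedge gives inaccurate columns total probability $o(1)$, uniformly over plans.

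We choose $\xi$ to make $B$ nondegenerate. Suppose some $x$ with support of size $j$ had $j+1$ best responses. The equations $\mathbf 1^\top x=1$ and $x^\top B^0_{\cdot i}-y=\xi^i$ would give $j+2$ equations in $j+1$ unknowns. Their left sides satisfy a nontrivial linear relation, with coefficients of bit length polynomial in the size of $B^0$. Thus $\xi$ would be a root of a nonzero polynomial with such coefficients. Cauchy's root bound excludes this for a sufficiently small $\xi$ of polynomial bit length.

The matrix $B$, and both matrices $A$ below, have encoding length $M^{O(mK)}$, as required. Since $D\log\theta\ge2mL$, accuracy implies

$$\theta^{-2}\le\theta^{k_c}x_c\le\theta,\qquad|d_c-k_c\log\theta|\le2/M,\tag{8}$$

whenever $d_c$ or the *reported depth* $k_c\log\theta$ is at most $mL+2$.

#### A.3.2 Nested idle windows

A *window* is an interval $I$ of log-time. Its reward under a plan is $\rho(I)=\sum_{\log t\in I}r_{t+1}/t$. Each construction will designate *active* times of a plan, with $r_{t+1}=o(1)$ at all other times. A window is *idle* if its interior contains no $\log t$ with $t$ active.

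**Lemma 10 (Nested windows).** *Let $\omega>0$ and $0\le\kappa<M$. Suppose every plan satisfies:*

1. *$S_T/T\le\omega e^\kappa+o(1)$;*
2. *for $0\le j<K$, each window $I$ of length $\ell_{j+1}$ with no idle subwindow of length $\ell_j$ has $\rho(I)\le\omega|I|+o(1)$.*

*Then $V_K\le\omega(M+1)/(M-\kappa)$.*

*Proof.* Fix a mixture of $K$ plans and an arbitrarily late window of length $\ell_K$. If a plan has an idle subwindow of the next smaller length, pass to that subwindow and set the plan aside. Repeat with the remaining plans. After at most $K$ steps, we reach a window $I=[\log y_0,\log y_1]$ of length $\ell\ge M$ on which every plan is idle or covered by condition 2. Thus $\mathbb E\rho(I)\le\omega\ell+o(1)$.

Write $\bar S(y)=\mathbb ES_{\lfloor y\rfloor}$. The definition of $J$ and condition 1 give

$$J(\mu)(\ell-\kappa)-\omega-o(1)\le\int_{e^\kappa y_0}^{y_1}\frac{\bar S(y)-\bar S(y_0)}{y^2}\,dy\le\sum_{y_0<t\le y_1}\frac{\mathbb Er_t}t\le\omega\ell+o(1).$$

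The ratio $(\ell+1)/(\ell-\kappa)$ decreases in $\ell$, which proves the claim. □

#### A.3.3 Proof of part (a)

**The track.** Let $h=\lceil400/\varepsilon\rceil$ and $m=2h$. There are $h$ *work* actions and $h$ *timer* actions, each indexed by $\mathbb Z_h$. Let $\psi$ have period $hL$, rising from $L$ to $hL$ with slope one and then falling back with slope $-(h-1)$. A *position* $y\in\mathbb R/hL\mathbb Z$ specifies timer depths $z_c(y)=\psi(y-cL)$.

Define the *cost* of moving from $y$ to $y'$ as $\max_c(z_c(y')-z_c(y))$. The arcs on which the different timers fall partition the circle into $h$ arcs of length $L$. Every move is of one of two kinds:

- A forward move by $\Delta\le(h-2)L$ misses some falling arc, and so costs $\Delta$.
- A backward move by $\Delta\le2L$ overlaps some falling arc in length at least $\Delta/3$. It costs at least $h\Delta/3-\Delta\ge h\Delta/4$.

The *barriers* of level $j$, for $0\le j<K$, are the intervals $P_j\mathbb Z+[0,2\ell_j]$. Together they cover at most a fraction $2K/M$ of the circle. All other positions are *open*. Position $y$ has *label* $\lfloor hy\rfloor\bmod h$.

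For a work action $a$, set $A_{ak}=1$ if $\theta^{-k_a}\le4/h$ and the reported timer depths are within $3/M$ of $z(y)$ for some open $y$ with label $a$. All other payoffs are zero.

**A loop with yield near one.** For $y\in\mathbb R$, give timer $c$ the count $e^{y-z_c(y)}$. Give work action $a$ the count

$$\int_{-\infty}^ye^{y'}\,\mathbf 1\{y'\text{ has label }a\}\,dy'\le2e^y/h.$$

These counts are nondecreasing and generate a loop of period $hL$. The work counts sum to $e^y$, and the timer counts sum to at most $he^{y-L}\le e^y/M$. Thus the timer depths are within $1/M$ of $z(y)$. At an open position, every accurate column pays one to the work action being increased. Lemma 9 gives

$$V\ge\frac{1-2K/M}{1+1/M}\ge1-\varepsilon.$$

**A bound for every plan.** Call $t$ active if its timer depths are within $5/M$ of $z(y_t)$ for some open position $y_t$. By (8), an accurate column can pay action $a$ only at an active time. It also requires $N_a(t)\le5t/h$ and a position with label $a$ within $10/M$ of $y_t$. By (7), the move between active times $t<t'$ costs at most $\log(t'/t)+10/M$.

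Let $I$ be as in condition 2 of Lemma 10. Moves between consecutive active times have size at most $\ell_j+1$. Use these moves to lift the positions to $\mathbb R$. No move crosses a level-$j$ barrier forward, so the position never exceeds its initial value by more than $P_j$.

Split the active times into runs, starting a new run whenever the position is at least $1/h$ from the current run's starting position. Displacements between successive starts have size between $1/h$ and $L$. A backward displacement of size $\Delta$ takes log-time at least $h\Delta/4-10/M\ge h\Delta/8$. Backward displacements therefore total at most $8|I|/h$, and all displacements have total size at most $P_j+16|I|/h$. The number of runs is at most

$$1+hP_j+16|I|\le17|I|.$$

In a run from $t_1$ to $t_2$, the relevant positions lie in an interval of length at most $3/h$. Accurate columns thus pay at most four actions. The payable plays of one action occur at distinct counts $i\le5t_2/h$, with $1/t\le\min\{1/t_1,5/(hi)\}$. Their contribution to $\rho(I)$ is at most $(5/h)(1+\log(t_2/t_1))+o(1)$. Summing gives

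$$\rho(I)\le\frac{20}h\,(17|I|+|I|)+o(1)=\frac{360}h|I|+o(1).$$

Lemma 10, with $\omega=360/h$ and $\kappa=\log h$, yields $V_K\le400/h\le\varepsilon$. □

#### A.3.4 Proof of part (b)

**The track.** Index actions by $\mathbb Z_m$. Put $G=2mKL/M$ and

$$\chi(y)=\sum_{j=0}^{K-1}2\ell_j\lfloor y/P_j\rfloor.$$

Then $0\le\chi\le G$ on $[0,mL]$ and $2\ell_{K-1}\le G\le L/5$. Define

$$Z_a=\{z\in[0,mL]^m:z_a=0,\ z_c\ge G\text{ for }c\ne a\},$$

$$X_a=\{z\in Z_a:z_{a-1}\le L-2G\},\qquad Y_a=\{z\in Z_a:z_{a-1}=L-\chi(z_{a+1})\}.$$

The indices $a-1,a,a+1$ are distinct because $m\ge3$. The $2m$ sets $X_a,Y_a$ are at mutual distance at least $G$.

Column $k$ *pays* action $a$ if $k\log\theta$ is within one of $X_a$, and pays action $a+1$ if it is within one of $Y_a$. With $u=\theta^{-D}$, set $A_{ck}=u\theta^{k_c}$ if $k$ pays $c$, and zero otherwise. Finally, replace all but $\nu$ rows of $A$ by zero.

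**A loop with yield near $\nu u$.** The loop has one phase for each $a$. During phase $a$, write $z_c=\log(N_a/N_c)$. The phase starts with $z_{a-i}=(i-1)L$ for $1\le i<m$ and has two parts.

1. Increase $N_a$ by the factor $e^{L-G}$. The vector $z$ lies in $X_a$ while $\log N_a$ increases by $L-3G$.
2. Increase $N_{a+1}$ until $z_{a+1}$ has fallen from $(m-1)L-G$ to zero. At the outset, and whenever $\chi(z_{a+1})$ drops, pause and increase $N_a$ and $N_{a+1}$ by a common factor to restore $z_{a-1}=L-\chi(z_{a+1})$. Outside these pauses, $z$ lies in $Y_a$ while $\log N_{a+1}$ increases by $(m-1)L-2G$.

The endpoint is the starting configuration of phase $a+1$. After $m$ phases, all counts have grown by $e^{mL}$.

On $Z_a$, the depth vector is within $me^{-G}\le1/2$ of $z$. By (8), on the indicated portions every best response pays the increasing action $c$ at least $u\theta^{-2}/x_c$, provided its row was retained. The integrand in (1) is then at least $u\theta^{-2}\,d\log N_c$. Each retained row contributes at least $u\theta^{-2}(mL-5G)$ per period, so

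$$V\ge\nu u\,\theta^{-2}(1-10K/M).\tag{9}$$

**A bound for every plan.** Call $t$ active if $d(t)$ is within two of a point $z^t$ in some $X_a$ or $Y_a$. At such a time, accurate columns pay only the action associated with that set. At other times they pay nothing.

Consider consecutive active times from $t_1$ to $t_2$ associated with one set, whose paid action is $c$. By (8), accurate columns contribute at most $u\theta/N_c(t)$ to $\rho$ for each play of $c$. Also $N_c(t_1)\ge t_1e^{-mL-2}\to\infty$. The contribution of this run is therefore at most

$$u\theta\log\frac{N_c(t_2)}{N_c(t_1)}+o(1)\le u\theta\Big(\log\frac{t_2}{t_1}+z^{t_1}_c-z^{t_2}_c+4\Big)+o(1).\tag{10}$$

Let $I$ be as in condition 2 of Lemma 10. By (7), each coordinate of $z^t$ rises by at most $\ell_j+4<2\ell_j\le G$ between consecutive active times. This has three consequences:

- The index $a$ never changes, since $z_a$ would rise from zero to at least $G$.
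- There is no move from $X_a$ to $Y_a$, since $z_{a-1}$ would rise by at least $G$.
- Within $Y_a$, the integer $\lfloor z_{a+1}/P_j\rfloor$ never decreases, since $z_{a-1}$ would rise by at least $2\ell_j$.

The active times thus form at most one run in $Y_a$, followed by at most one in $X_a$. The difference $z_c^{t_1}-z_c^{t_2}$ is at most $P_j$ in the first and zero in the second. By (10),

$$\rho(I)\le u\theta(|I|+P_j+8)+o(1)\le\omega|I|+o(1),\qquad\omega=u\theta(1+2/M).$$

For condition 1, accuracy gives $r_{t+1}\le\min\{1,u\theta T/N_{a_{t+1}}(t)\}+o(1)$ for $t<T$. Summing separately over the plays of each action and using $\log(1/u)\le4mL$ gives

$$S_T/T\le m\int_0^1\min\{1,u\theta/y\}\,dy+o(1)\le5m^2L\,\omega+o(1).$$

We may take $\kappa=\log(5m^2L)$. Since $M=C_0K^2$, both $\kappa/M$ and $K/M$ tend to zero as $C_0\to\infty$, uniformly in $K$. Lemma 10 and (9) now give $V\ge(\nu-\varepsilon)V_K$ for large $C_0$. Theorem 1 gives $V_K\ge V/\nu>0$. □

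### A.4 Proof of Theorem 5: No Finite Seed Is Optimal

In one block, call the first three rows *work* actions, with counts $N_0,N_1,N_2$ indexed modulo three. Call the last two rows *keys*, with counts $U_0,U_1$. The five column scores are

$$y_b=2N_b+3N_{b-1}\quad(b\in\mathbb Z_3),\qquad y_0'=y_0+16U_1-U_0,\qquad y_1'=y_1+16U_0-U_1.$$

#### A.4.1 Every plan has recurring losses

Suppose a plan has $S_T\ge0.996T$ for all $T\ge T_0$. Call a round *good* if its reward exceeds $1/2$. For $t\ge T_0$, at most $t/125$ of the first $t$ rounds are not good.

Consider a good round $t+1$ with $t\ge T_0$. It plays a work action $b$ of some block, and the matching column has the strictly highest score. Let $\Sigma$ be that block's total work count before the round. The nine unprimed scores sum to five times the total work count, which is at least $0.996t$. Since $y_b\le3\Sigma$, we obtain $\Sigma\ge t/6$. Moreover, $y_b>y_{b+1}$ gives $3N_{b-1}>N_b+2N_{b+1}$, so $N_{b-1}>\Sigma/4$.

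As $\Sigma/20>t/125$, one of the last $\lceil\Sigma/20\rceil$ plays of action $b-1$ was good. The block's work count $\Sigma'$ before that play exceeds $\Sigma/5-1$, so $\Sigma'+2>(\Sigma+2)/5$. Iterating backward until time $T_0$ produces at least $\log_5t-O(1)$ good rounds in this block. In forward order, their actions cycle through $0,1,2$.

A good play of action $0$ requires $U_0>16U_1$, and a good play of action $1$ requires $U_1>16U_0$. Thus $U_0$ becomes positive and grows by a factor exceeding $256$ every three links. This gives

$$U_0=\Omega\big(t^{\log256/\log125}\big),$$

contradicting $U_0\le t$ at late good rounds.

Every plan therefore has $S_T<0.996T$ infinitely often. If $\mu$ gives some plan probability $p$, then $J(\mu)\le1-p/250$. A mixture of $K$ plans has such a plan with $p\ge1/K$.

#### A.4.2 Losses can be staggered

We construct a path and apply Lemma 6. Starting from $(N_b,N_{b+1},N_{b+2})=\lambda(1,2,4)$, *phase* $b$ raises $N_b$ to $8\lambda$. The corresponding scores are $2N_b+12\lambda$, $3N_b+4\lambda$, and $14\lambda$, so the first is strictly largest inside the phase. The endpoint starts phase $b+1$ at scale $2\lambda$. A cycle of three phases multiplies the scale by eight.

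Let $\lambda_{j+1}=2\cdot8^j\lambda_j$, starting from a large index $j$. Epoch $j$ uses block $j\bmod3$. Its setup raises the work counts to $\lambda_j(1,2,4)$ and both keys to $40^{-j}\lambda_j$. It then performs $j$ cycles. Before each phase $0$, it raises $U_0$ to $17U_1$. Before each phase $1$, it raises $U_1$ to $17U_0$.

The keys grow by a factor at most $289^j$ during the epoch. Since $\lambda_{j+3}\ge512^j\lambda_j$, the block's next setup only increases counts. The keys are at most $8(289/320)^j=o(1)$ times the current scale. They are also much larger than $t^\alpha$, because $\log\lambda_j=\Theta(j^2)$ and $t=O(8^j\lambda_j)$.

Scores in other blocks are at most $(7+o(1))\lambda_j$, and in phases $0$ and $1$ the matching primed column trails by the smaller key count. Thus, outside a vanishing fraction of each phase, the matching column leads every other column by much more than $t^\alpha$. The key updates also take a vanishing fraction of the time.

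For large $j$, epoch $j$ starts after time $\lambda_j$, and its setup ends before $25\lambda_j$. Throughout that epoch,

$$1-S_T/T\le\min\{1,25\lambda_j/T\}+o(1).$$

Now mix uniformly the $K$ plans with scales $Q^i\lambda_j$, for $1\le i\le K$, where $Q>1$ is fixed. At any sufficiently large $T$, their current epoch scales are at most $T$ and differ pairwise by a factor of at least $Q$. All but one of the plans therefore lose at most $25/Q+o(1)$.

Letting $Q\to\infty$ proves $V_K\ge1-1/K$, and hence $V=1$. The bound $J(\mu)\le1-p/250$ then shows that an optimal law gives every plan probability zero. □
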